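# A simpler proof that a Branch and Bound method for separable integer quadratic programming beats complete enumeration on large boxes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhu gave a prototype Branch and Bound algorithm for minimizing a separable quadratic function of $n\ge 2$ integer variables under $m\ge 1$ linear inequalities. He showed that it needs at most $(2^n-1)^l\,O(mn)$ arithmetic operations on a box with edge lengths at most $2^l-1$. This paper gives a short proof of that theorem by counting boxes along the diagonals of a grid. The count makes no use of the shape of the objective function. It also gives the bound $8^n2^{(n-1)l}\,O(mn)$, whose growth in $l$ is best possible for this algorithm.

*Keywords:* Nonconvex integer quadratic programming; Branch and Bound; Complete enumeration

## 1. Introduction

A Branch and Bound method saves work by discarding whole regions of the solution space. The saving is easy to observe in experiments, but harder to guarantee on every instance. Zhu [5] obtained such a guarantee for the problem

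$$
(QP)_I\quad\left\{\begin{array}{ll}
\min & f(x)=\sum_{i=1}^n (q_ix_i^2-r_ix_i)\\[2pt]
\text{s.t.} & a_j^Tx\le b_j,\quad j=1,\dots,m,\\[2pt]
& x\in X\cap \mathbb Z^n,
\end{array}\right.
$$

where all data are integers, the $q_i$ have arbitrary signs, and $X$ is a bounded box with integer vertices. Throughout, $n\ge2$, $m\ge1$ and $l\ge1$ are integers. His main result [5, Theorems 6 and 7] is that his prototype algorithm needs at most $(2^n-1)^l\,O(mn)$ operations when the edges of $X$ have length $N\le 2^l-1$. Consequently it is better than complete enumeration when $N=2^l-1$ and $l$ is large.

The proof in [5], which is the only earlier one known to us, shows that one of the $2^n$ sub-boxes of a partitioned box can always be deleted. It finds a special vertex by a six-case analysis of the terms of $f$, and then argues separately according to whether that vertex is feasible. It also uses the normalization that no strictly concave term has its stationary point inside the corresponding edge of $X$.

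We replace all of this by one observation: *every box that the algorithm keeps is the last such box on some diagonal of the grid.* No special vertex, normalization or rule for choosing among tied minimizers is needed. For the same algorithm, we recover Zhu's theorem and lower the growth rate in $l$ from $2^n-1$ to $2^{n-1}$.

The ingredients are known. The fact that infeasibility persists on an orthant is used in [5, Theorem 3]. Dividing a grid into diagonals is the standard way to bound weak antichains; see the introduction of Engel et al. [2]. Related counts of the cells along the boundary of a convex set are due to Lassak [4], Bárány and Frankl [1, Theorem 2.1], and Ford and Maynard [3, Lemma 5.9]. Our contribution is to apply a count of this kind to Zhu's algorithm. None of these results is assumed below.

Section 2 recalls the branch method and proves the diagonal count. Section 3 states the algorithm and derives its complexity. Section 4 gives two examples, and Section 5 concludes.

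## 2. Branch method

The partition rule of [5] is as follows. Let $[L,U]$, with integers $L<U$, be the $i$th edge of a box. It is cut into $[L,c]$ and $[c+1,U]$, where

$$
c=\begin{cases}
\lfloor r_i/(2q_i)\rfloor & \text{if } q_i<0 \text{ and } L<r_i/(2q_i)<U,\\
\lfloor (L+U)/2\rfloor & \text{otherwise.}
\end{cases}
\tag{1}
$$

An edge with $L=U$ is left whole. To *partition* a box is to do this in every coordinate. This gives at most $2^n$ disjoint sub-boxes, which together contain all its integer points.

The *boxes of depth $d$* are those obtained from $X$ by $d$ successive partitions, with nothing deleted. We need two properties of them.

**(P1)** *The boxes of depth $d$ form a grid.* Indeed, the cut (1) depends only on $i$ and $[L,U]$. So each edge of $X$ is divided into at most $2^d$ intervals, and the boxes are the products of these intervals. Numbering the intervals on each edge from left to right gives every box an *address* in $\{1,\dots,2^d\}^n$.

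**(P2)** *If the edges of $X$ have length at most $2^l-1$, the boxes of depth $l+1$ are single points.* Indeed, a cut at $\lfloor r_i/(2q_i)\rfloor$ leaves $r_i/(2q_i)$ in the interior of neither part, so all cuts after the first partition are at midpoints. Then $l$ midpoint cuts reduce an edge with at most $2^l$ integers to single points.

Call a box *undecided* if some point of it violates one of the constraints $a_j^Tx\le b_j$, but no single constraint is violated at all of its points. A single point is never undecided.

**Lemma 1.** *At most $n2^n2^{(n-1)d}$ boxes of depth $d$ are undecided.*

**Proof.** Put $k=2^d$ and $G=\{1,\dots,k\}^n$. For $s\in\{-1,1\}^n$, an *$s$-diagonal* is a set $\{p+ts:t\in\mathbb Z\}\cap G$ with $p\in G$, ordered by $t$. It is determined by its last point, which lies on one of the $n$ faces of $G$ towards which $s$ points. Hence, for each of the $2^n$ vectors $s$, there are at most $nk^{n-1}$ such diagonals.

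Take an undecided box with address $p$, and in it a point $x$ with $a_j^Tx>b_j$ for some $j$. Set $s_i=1$ if $a_{ji}\ge0$, and $s_i=-1$ otherwise. If $z$ lies in a box with address $p+ts$, $t\ge1$, then $z_i-x_i$ has the sign of $s_i$ for every $i$. Therefore

$$
a_j^Tz\ge a_j^Tx>b_j,
$$

and that box is not undecided. Thus every undecided box is the last undecided box on some $s$-diagonal, so there are at most $2^n\cdot nk^{n-1}$ of them. $\square$

## 3. The prototype Branch and Bound algorithm

We now state the algorithm of [5, Section 3].

**Step 1:** Set $\mathcal L=\{X\}$ and $f^*=+\infty$.

**Step 2:** Partition every box in $\mathcal L$, and empty $\mathcal L$.

**Step 3:** Examine each resulting sub-box $Y$ as follows.

- **3.1:** Find any minimizer $y$ of $f$ on $Y\cap\mathbb Z^n$. If $f(y)\ge f^*$, delete $Y$. Otherwise, if $y$ is feasible, set $f^*=f(y)$ and $x^*=y$, and delete $Y$.
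- **3.2:** If $Y$ remains and $\min_{x\in Y}a_j^Tx>b_j$ for some $j$, delete $Y$.

**Step 4:** Put the remaining sub-boxes into $\mathcal L$.

**Step 5:** If $\mathcal L\ne\emptyset$, return to Step 2. Otherwise output $f^*$ and $x^*$, or report infeasibility if $f^*=+\infty$.

**Remark 1.** In [5], Step 3.2 is phrased with a vertex $v$ of $Y$ and the edge vectors $w_1,\dots,w_n$ leaving $v$. For each constraint violated by $v$, one tests whether $a_j^Tv+\sum_i\min\{0,a_j^Tw_i\}>b_j$. The left side equals $\min_{x\in Y}a_j^Tx$, and a constraint violated throughout $Y$ is violated at $v$. So the two forms delete exactly the same boxes.

**Remark 2.** Forming and examining a box $Y=\prod_i[L_i,U_i]$ costs $O(mn)$ basic arithmetic operations, where rounding counts as one operation. Each term of $f$ attains its integer minimum at $L_i$, at $U_i$, or, if $q_i>0$, at the floor or ceiling of $r_i/(2q_i)$. Hence $y$ is found in $O(n)$ operations. Each constraint then costs $O(n)$ operations, since $\min_{x\in Y}a_j^Tx=\sum_i\min\{a_{ji}L_i,a_{ji}U_i\}$.

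**Theorem 1.** *Suppose that $n\ge2$ and that every edge of $X$ has length at most $2^l-1$. Then the algorithm terminates and solves $(QP)_I$, and the number $T$ of boxes examined in Step 3 satisfies*

$$
T\le 8^n2^{(n-1)l}\qquad\text{and}\qquad T\le16\,(2^n-1)^l.
$$

*Hence it needs at most $(2^n-1)^l\,O(mn)$ basic arithmetic operations, and also at most $8^n2^{(n-1)l}\,O(mn)$. The implied constants are absolute.*

**Proof.** A box kept in Step 3 is undecided: its point $y$ violates a constraint by Step 3.1, and no constraint is violated throughout it by Step 3.2. Iteration $d$ examines boxes of depth $d$, so by (P2) the algorithm stops within $l+1$ iterations. No deleted box contains a feasible integer point with value below $f^*$, and a finite $f^*$ is attained at the feasible point $x^*$. So the output is correct.

Only $X$ and undecided boxes of depth at most $l$ are partitioned, each into at most $2^n$ sub-boxes. By Lemma 1, $n\ge2$ and $2n\le2^n$,

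$$
T\le 2^n\sum_{d=0}^{l}n2^n2^{(n-1)d}\le 2n\,4^n\,2^{(n-1)l}\le 8^n2^{(n-1)l}.
\tag{2}
$$

The examined boxes form a forest in which every inner node has at least two children, since single points are never kept. Its leaves are disjoint, and each contains one of the at most $2^{nl}$ integer points of $X$. Therefore

$$
T\le 2\cdot2^{nl}.
\tag{3}
$$

Bernoulli's inequality gives $(2^n-1)^n\ge2^{n^2}(1-n2^{-n})\ge2^{n^2-1}$. Multiplying (2) by the $(n-1)$th power of (3), we obtain

$$
T^n\le16^n\,2^{(n^2-1)l}\le16^n(2^n-1)^{nl}.
$$

Thus $T\le16(2^n-1)^l$. The operation counts follow from Remark 2. $\square$

The comparison with complete enumeration follows, with an explicit threshold.

**Theorem 2.** *Suppose that $n\ge2$ and that every edge of $X$ has length $2^l-1$. On every instance, the ratio of the operation count of the algorithm to that of complete enumeration is at most $Cmn\,2^{3n-l}$, where $C$ is an absolute constant. In particular, the algorithm is the better of the two when $l>3n+\log_2(Cmn)$, and for fixed $m$ and $n$ the ratio tends to $0$ as $l\to\infty$.*

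**Proof.** Complete enumeration spends at least one operation on each of the $2^{nl}$ integer points of $X$. By Theorem 1, the algorithm spends at most $Cmn\,8^n2^{(n-1)l}$ operations. Dividing gives the result. $\square$

## 4. Examples

The first example shows that the growth rate $2^{n-1}$ in Theorem 1 cannot be lowered.

**Problem 1.**

$$
\min\ -\sum_{i=1}^n x_i^2\qquad\text{s.t.}\quad 2x_1\le1,\quad -2x_1\le-1,\quad x\in[0,2^l-1]^n\cap\mathbb Z^n.
$$

All cuts are at midpoints. No integer point is feasible, so Step 3.1 deletes nothing. Step 3.2 does not delete a box whose first edge contains both $0$ and $1$. Hence all $2^{(n-1)(l-1)}$ boxes of depth $l-1$ with first edge $[0,1]$ are partitioned, each into $2^n$ points. This gives $T\ge2\cdot2^{(n-1)l}$.

The second example shows that Theorem 1 covers partitions in which nothing is deleted.

**Problem 2.**

$$
\min\ \sum_{i=1}^n(-x_i^2+3x_i)\qquad\text{s.t.}\quad 1\le x_1\le2,\quad x\in X\cap\mathbb Z^n,\quad X=[0,3]^n.
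$$

Each edge is cut into $[0,1]$ and $[2,3]$. On each sub-box the unique minimizer is a vertex of $X$, which is infeasible. Each sub-box also contains a feasible point. So the first iteration keeps all $2^n$ sub-boxes. The deletion property used in [5] therefore depends on the normalization of the concave terms, while Lemma 1 does not.

## 5. Discussions and conclusions

Zhu's bound follows from one count of diagonals, and it holds for every choice of minimizers in Step 3.1. His proof has the constant $2$ in front of $(2^n-1)^l$ in the number of boxes, where ours has $16$; both are absorbed by the factor $O(mn)$ in the theorem. For fixed $n\ge2$, Theorem 1 and Problem 1 show that the worst-case number of examined boxes, over instances with edge length $2^l-1$, is $\Theta(2^{(n-1)l})$.

Separability serves only to make Step 3.1 cheap. With midpoint cuts, the same bounds on $T$ hold for any objective function that is minimized exactly over the integer points of each box. The guaranteed saving over complete enumeration thus comes from the linear constraints.

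Like the theorems of [5], our results concern the prototype algorithm on wide boxes. We claim no bound for the implementable variant in [5, Section 4], which tests only one violated constraint per box, and no saving for 0–1 problems.
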